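# Inadmissibility of maximum likelihood weights in doubly weighted M-estimation, and their best replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly weighted M-estimators correct for nonrandom assignment and missing outcomes with two probabilities fitted by maximum likelihood. This first step is *safe*: whatever the objective function, it is asymptotically at least as good as using the true weights. This paper asks whether the same two models can be fitted better. It characterizes all admissible first steps and shows that one safe first step is best for all objective functions at once. That first step discards the treatment status of nonrespondents and the overall level of the probabilities. Under the customary logit or probit specification with at least one covariate, maximum likelihood is inadmissible at every parameter value, and its variance can exceed the optimum by an arbitrarily large factor. A feasible estimator attains the optimum, remains no worse than maximum likelihood under drifting parameters, and preserves double robustness.

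## 1 Introduction

A potential outcome can be absent from a data set for two reasons. The unit may have received the other treatment, or its outcome may not have been recorded. Negi (2020) corrects for both by weighting an M-estimation objective with the inverse product of a propensity score and a response probability, each fitted by maximum likelihood (ML). This first step is efficient for the parameters of the weights. By Corollary 1 of that paper, the second step is then at least as precise as it would be with the true weights. This paper asks whether ML is the best way to fit the two models, and finds that it is not.

The advantage of ML weights over true weights is well understood [Robins, Rotnitzky and Zhao (1994), Henmi and Eguchi (2004), Wooldridge (2007), Prokhorov and Schmidt (2009), Lok (2021)]. It has been extended to many covariates [Su et al. (2023)] and to double weighting in experiments [Zhao, Ding and Li (2023)]. Known improvements on ML enlarge the probability model [Hirano, Imbens and Ridder (2003)] or tailor the estimator to a particular outcome [Tan (2006), Cao, Tsiatis and Davidian (2009)]. Balancing methods keep the model and change the fit, with gains when outcomes are well predicted by the balanced functions [Graham, Pinto and Egel (2012), Imai and Ratkovic (2014)]. I am not aware of an earlier result that improves on ML for all objective functions while keeping the same family of weights.

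The improvement has a simple source. ML lowers the second-step variance by $c'\mathcal I^{-1}c$, where $\mathcal I$ is the first-step information and $c$ measures sensitivity to the weights. A likelihood with the same $c$ and *less* information therefore lowers it by more. Two kinds of information can be removed without changing $c$. One is the treatment status of units whose outcome is missing. The other is the level of the probabilities, since an M-estimator does not react to rescaling its weights. The resulting likelihood is of the partial observability type [Poirier (1980)], and its familiar loss of information [Meng and Schmidt (1985)] becomes a gain here.

Call a first step safe if it is never worse than the true weights. The main theorem shows that removing these two kinds of information is optimal among all safe first steps. Competitors need not be regular or asymptotically linear, and they may use the outcomes. The theorem also identifies every admissible first step. The reduced likelihood fails to identify its parameters in some ordinary designs, so a second theorem supplies a feasible estimator that does not require such identification.

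Section 2 sets out the framework. Section 3 characterizes admissible and safe first steps, and section 4 attains the optimum. Section 5 allows the weights to be misspecified. Section 6 shows that the improvement is strict in the usual treatment effect specifications, and section 7 concludes. Proofs are in the appendix.

## 2 Potential outcomes, weights, and population problems

Let $Y(0),Y(1)$ be potential outcomes, $W$ the treatment indicator, and $X$ a row vector of $k$ bounded covariates that includes an intercept. The outcome $Y=Y(W)$ is observed when $S=1$, and $(X,W,S)$ is always observed. Write $\mathbb P_N$ for the sample average, $\mathbb G_N=\sqrt N(\mathbb P_N-\mathbb E)$, and $\|\cdot\|$ for the $L^2$ norm.

**Assumption 1.** (Unconfoundedness and missing at random) The $N$ units are i.i.d., and $(W,S)$ is independent of $(Y(0),Y(1))$ given $X$.

Let $G(X,\gamma)$ model $\mathbb P(W=1|X)$ and let $R(X,W,\delta)$ model $\mathbb P(S=1|X,W)$. With $\eta=(\gamma,\delta)\in\mathcal E\subset\mathbb R^K$, define
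$$\pi_1(\eta)=G(X,\gamma)R(X,1,\delta),\qquad \pi_0(\eta)=\{1-G(X,\gamma)\}R(X,0,\delta).$$
The weights are $\omega_g(\eta)=D_g/\pi_g(\eta)$, where $D_g=S\cdot\mathbf 1\{W=g\}$. Let $\ell(\eta)$ be the sum of the two binary response log-likelihoods for one unit.

**Assumption 2.** (Probability models) i) $\mathcal E$ is compact and convex. ii) $G$ and $R$ take values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$, and have three continuous derivatives in $\eta$, bounded uniformly in $(X,\eta)$. iii) The likelihood $\ell$ identifies $\eta$ and has nonsingular information throughout $\mathcal E$.

**Assumption 3.** (Correct weights) Both models hold at some $\eta_0$ in the interior of $\mathcal E$.

Quantities written without an argument are evaluated at the truth. In particular, $s=\nabla\ell(\eta_0)$ and $\mathcal I=\mathbb E(ss')$. I call $\eta_0$ *drifting* if it varies with $N$ in a compact subset of the interior of $\mathcal E$ while the law of $(Y(0),Y(1),X)$ stays fixed.

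A *problem* consists of objective functions $q_g(Y(g),X,\theta_g)$, $g=0,1$, and a scalar function $t(X,\theta_0,\theta_1)$. Let $\theta_g^0$ minimize $\mathbb Eq_g$, and let $\hat\theta_g(\eta)$ minimize $\mathbb P_N\omega_g(\eta)q_g$, over $\Theta_g$. The target and its estimator are
$$\Delta=\mathbb E\,t(X,\theta_0^0,\theta_1^0),\qquad \hat\Delta(\eta)=\mathbb P_N\,t\big(X,\hat\theta_0(\eta),\hat\theta_1(\eta)\big).$$
This covers average and quantile treatment effects (ATE, QTEs) and all linear combinations of coefficients.

**Assumption 4.** (Regularity of problems) Every problem considered satisfies the following.

i) $\Theta_g$ is compact and convex, $q_g$ is continuous in $\theta_g$ with an integrable envelope, and $\theta_g^0$ is unique and interior.

ii) There is a score $h_g(Y(g),X,\theta_g)$ such that $\mathbb P_N\omega_g(\eta)h_g(\hat\theta_g(\eta))=o_p(N^{-1/2})$, uniformly over those $\eta$ for which $\hat\theta_g(\eta)$ is interior, for fixed or drifting $\eta_0$.

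iii) For $\theta$ near $\theta_g^0$, the class $\{h_g(\theta)\}$ has a square-integrable envelope and a finite $L^2$ bracketing integral. The map $\theta\mapsto h_g(\theta)$ is $L^2$-continuous at $\theta_g^0$, and for a nonsingular $H_g$,
$$\mathbb Eh_g(\theta)=H_g(\theta-\theta_g^0)+O(|\theta-\theta_g^0|^2),\qquad \mathbb E\big|\mathbb E[h_g(\theta)-h_g(\theta_g^0)\mid X]\big|=O(|\theta-\theta_g^0|).$$

iv) $t(X,\theta_0^0,\theta_1^0)$ is square integrable, and $t$ has bounded first and second derivatives in $(\theta_0,\theta_1)$.

These conditions allow non-smooth objectives, such as linear quantile regression with a bounded Lipschitz conditional density. With $J_g=\mathbb E(\partial t/\partial\theta_g')$, define
$$u_g=-J_gH_g^{-1}h_g,\qquad \psi=t-\Delta+\omega_0u_0+\omega_1u_1,\qquad c=\mathbb E(\psi s).$$

**Lemma 1.** (Second-step expansion) *Under Assumptions 1–4, with $\eta_0$ fixed or drifting, any statistic $\tilde\eta=\eta_0+o_p(N^{-1/4})$ satisfies*
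$$\sqrt N\{\hat\Delta(\tilde\eta)-\Delta\}=\mathbb G_N\psi-\sqrt N\,c'(\tilde\eta-\eta_0)+o_p(1).\tag{1}$$

This is the usual two-step expansion [Pierce (1982), Negi (2020)], at the slower rate needed below. True weights give variance $\|\psi\|^2$, and ML weights give
$$V_{\rm ML}(\psi)=\|\psi\|^2-c'\mathcal I^{-1}c.$$

## 3 Admissible and safe first steps

Fix a row vector $B$ of bounded functions of $X$ that includes the constant and has $\mathbb E(B'B)$ nonsingular. Consider the class of problems with $\mathbb E(B'u_g)=0$ for $g=0,1$. The leading case is $B=1$, for which the class contains *every* problem. The choice $B=X$ will be used for the doubly robust ATE estimator.

Let $\mathcal L$ be the space of functions
$$f(X)+\omega_0u_0(Y,X)+\omega_1u_1(Y,X),\qquad \mathbb Ef=0,\quad \mathbb E[B'u_g(Y(g),X)]=0,\tag{2}$$
with $f,u_0,u_1$ square integrable. Define the *reduced log-likelihood*
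$$\ell^\circ(\eta,\alpha)=\sum_g D_g\log\{\pi_g(\eta)e^{B\alpha_g}\}+(1-S)\log\Big\{1-\sum_g\pi_g(\eta)e^{B\alpha_g}\Big\}.\tag{3}$$
It pools all nonrespondents into one cell, and the parameters $\alpha=(\alpha_0,\alpha_1)$ free the levels of the other two cells. Let $\bar s$ and $z$ be its scores for $\eta$ and $\alpha$ at $(\eta_0,0)$, and put
$$s^\circ=\bar s-\mathbb E(\bar sz')\,\mathbb E(zz')^{-1}z,\qquad \mathcal I_\circ=\mathbb E(s^\circ s^{\circ\prime}).$$

**Lemma 2.** (Geometry of the class) *Under Assumptions 1–4, the functions $\psi$ of problems in the class make up $\mathcal L$. This space consists of the mean-zero, square-integrable functions of $(X,S,SW,SY)$ that are uncorrelated with $z$. The projection of $s$ on $\mathcal L$ is $s^\circ$.*

Hence $\mathcal I_\circ\preceq\mathcal I$, and $c=\mathbb E(\psi s^\circ)$ ranges over the column space $\mathcal C$ of $\mathcal I_\circ$. The matrix $\mathcal I_\circ$ may be singular, and $\mathcal I_\circ^+$ denotes its Moore–Penrose inverse.

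Now fix the population. A *first step* is any sequence of $\mathcal E$-valued statistics with $\tilde\eta=\eta_0+o_p(N^{-1/4})$. It may use the outcomes and even knowledge of the population, but it must serve every problem in the class. Its asymptotic risk is
$$V(\psi;\tilde\eta)=\lim_{L\to\infty}\limsup_{N\to\infty}\ \mathbb E\min\big[N\{\hat\Delta(\tilde\eta)-\Delta\}^2,\,L\big],$$
which by (1) depends on the problem only through $\psi$.

A first step is *safe* if $V(\psi;\tilde\eta)\le\|\psi\|^2$ for all $\psi\in\mathcal L$. It is *admissible* if no first step has weakly lower risk for all $\psi\in\mathcal L$ and strictly lower risk for some.

**Theorem 1.** (Admissibility and the best safe first step) *Suppose Assumptions 1–4 hold.*

*i) A first step is admissible if and only if there is a vector $\phi$ with components in $\mathcal L$ such that, for all $c\in\mathcal C$,*
$$\sqrt N\,c'(\tilde\eta-\eta_0)=\mathbb G_N(c'\phi)+o_p(1)\quad\text{and}\quad\mathbb E(s\phi')c=c.\tag{4}$$

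*ii) Every safe first step satisfies, for all $\psi\in\mathcal L$,*
$$V(\psi;\tilde\eta)\ \ge\ V^*(\psi)\equiv\|\psi\|^2-c'\mathcal I_\circ^+c.$$

*iii) The following are equivalent: the risk equals $V^*$ on all of $\mathcal L$; the first step is safe and admissible; (4) holds with $\phi=\mathcal I_\circ^+s^\circ$.*

The proof first shows that nonlinear behavior in the limit never helps. It then applies a zero-covariance argument of the kind used for best unbiased estimation by Lehmann and Scheffé (1950).

The second condition in (4) holds for every regular, asymptotically linear estimator of $\eta_0$. Such an estimator is therefore admissible exactly when its influence function, in the directions $\mathcal C$, ignores the treatment status of nonrespondents and is uncorrelated with $z$. There are infinitely many admissible first steps. By part iii), all but one are worse than the true weights in some problem.

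Any first step that improves on ML is itself safe. Part ii) thus says that $V^*$ is the largest possible uniform improvement on ML.

To measure the improvement, choose linear coordinates for $\eta$ in which $\mathcal I$ is the identity and $\mathcal I_\circ=\mathrm{diag}(\kappa_1,\dots,\kappa_K)$. Then $\kappa_j\in[0,1]$ is the share of information that (3) retains, and $c_j=0$ whenever $\kappa_j=0$.

**Corollary 1.** (Loss from maximum likelihood) *Under the assumptions of Theorem 1,*
$$V_{\rm ML}(\psi)-V^*(\psi)=\sum_{j:\kappa_j>0}c_j^2\,\frac{1-\kappa_j}{\kappa_j}.$$
*ML is admissible if and only if every $\kappa_j$ is zero or one.*

## 4 Asymptotic theory for the proposed weights

Maximizing (3) alone is not a general solution. In a randomized experiment with outcomes missing completely at random, for instance, it cannot separate the intercepts of $G$ and $R$ from $\alpha$. The remedy is to keep a small share of the full likelihood.

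Let $\mathcal T$ be a compact convex neighborhood of zero on which $\sum_g\pi_g(\eta)e^{B\alpha_g}\le1-\epsilon/2$ for all $X$ and $\eta$. Such a set exists by Assumption 2. For $\lambda=\lambda_N\in(0,1/2]$, define
$$(\hat\eta_\lambda,\hat\alpha_\lambda)\in\underset{\mathcal E\times\mathcal T}{\operatorname{argmax}}\ \mathbb P_N\big[(1-\lambda)\ell^\circ(\eta,\alpha)+\lambda\ell(\eta)\big].\tag{5}$$
The estimate $\hat\alpha_\lambda$ is discarded. The second step uses the ordinary double weights $\omega_g(\hat\eta_\lambda)$, which involve no outcome data. Put
$$\phi_\lambda=\{(1-\lambda)\mathcal I_\circ+\lambda\mathcal I\}^{-1}\{(1-\lambda)s^\circ+\lambda s\}.$$

**Theorem 2.** (Attainment and uniform dominance) *Suppose Assumptions 1–4 hold, $\eta_0$ is fixed or drifting, and $N\lambda^2\to\infty$. Then $\hat\eta_\lambda=\eta_0+o_p(N^{-1/4})$, and for every problem in the class,*
$$\sqrt N\{\hat\Delta(\hat\eta_\lambda)-\Delta\}=\mathbb G_N(\psi-c'\phi_\lambda)+o_p(1).$$
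*The bounded Lipschitz distance between the law of the left side and $\mathrm N(0,V_\lambda)$ tends to zero, where*
$$V_\lambda=V^*+\sum_{j:\kappa_j>0}c_j^2\,\frac{1-\kappa_j}{\kappa_j}\left\{\frac{\lambda}{\kappa_j+\lambda(1-\kappa_j)}\right\}^2.\tag{6}$$
*Thus $V_\lambda\le V_{\rm ML}$, strictly whenever $V^*<V_{\rm ML}$. If $\eta_0$ is fixed and $\lambda\to0$, then $\hat\eta_\lambda$ is safe and admissible, with risk $V^*$.*

The choice $\lambda=N^{-1/3}$ meets both rate conditions. No rank condition is placed on $\mathcal I_\circ$. The comparison with ML survives drift toward points where (3) loses identification, so it does not rest on superefficiency.

For standard errors, let $\hat m_1$ and $\hat m_2$ be the gradients of $\ell^\circ$ and $\ell$ with respect to $(\eta,\alpha)$ at the solution of (5). Set $\hat m=(1-\lambda)\hat m_1+\lambda\hat m_2$ and $\hat M=\mathbb P_N[(1-\lambda)\hat m_1\hat m_1'+\lambda\hat m_2\hat m_2']$.

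**Corollary 2.** (Variance estimation) *Under the conditions of Theorem 2, if $\mathbb P_N(\hat\psi-\psi)^2=o_p(1)$, then*
$$\mathbb P_N\big[\hat\psi-\mathbb P_N(\hat\psi\hat m)'\hat M^{-1}\hat m\big]^2=V_\lambda+o_p(1).$$

## 5 The weights are misspecified

Negi (2020) shows that a correct conditional model protects against wrong weights. The proposed first step keeps this protection and adds to it.

**Theorem 3.** (Robustness) *Suppose Assumptions 1, 2 and 4 hold for a fixed population in which $\pi_g^\dagger\equiv\mathbb P(D_g=1|X)>0$ for $g=0,1$.*

*i) If $\theta_g^0$ also minimizes $\mathbb E(q_g|X)$ almost surely, then $\hat\theta_g(\hat\eta_\lambda)\overset p\to\theta_g^0$.*

*ii) Let $B=1$ and $\lambda\to0$. If $\pi_g^\dagger=e^{\alpha_g}\pi_g(\eta)$, $g=0,1$, for some $(\eta,\alpha)\in\mathcal E\times\mathcal T$, then $\hat\theta_g(\hat\eta_\lambda)\overset p\to\theta_g^0$ in every problem.*

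*iii) Let Assumption 3 hold, $\lambda\to0$ and $N\lambda^2\to\infty$. Multiply the density of the data by $1+\nu/\sqrt N$, where $\nu(X,W,S)$ is bounded, $\mathbb E(\nu|X)=0$ and $\|\nu\|\le1$. For each problem in the class, the supremum over $\nu$ of the squared asymptotic bias of $\sqrt N(\hat\Delta-\Delta)$ is smaller with $\hat\eta_\lambda$ than with ML, by exactly $V_{\rm ML}-V^*$.*

Part ii) requires only the products of the two probabilities to be right, and only up to scale. The true propensity score can be any function between $\pi_1^\dagger$ and $1-\pi_0^\dagger$. Consistency can therefore hold when $G$, $R$ and the conditional model are all wrong. Part iii) uses the standard link between influence functions and local bias [see Andrews, Gentzkow and Shapiro (2017)].

## 6 Estimation of treatment effects

### 6.1 Strictness of the improvement

Let $G=\Lambda(X\gamma)$ and $R(X,g)=\Lambda(X\delta_g)$, where $\Lambda$ is a smooth distribution function with positive derivative, such as the logistic or the normal. The response model has *common slopes* if $\delta_1$ and $\delta_0$ differ only in the intercept, so that $K=2k+1$. This is the specification used by Negi (2020). It has *separate slopes* if they are unrestricted, so that $K=3k$, as in the default of Zhao, Ding and Li (2023).

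**Theorem 4.** (Inadmissibility of maximum likelihood) *Suppose Assumptions 1–4 hold, $k\ge2$, and $\mathbb E(X'X)$ is nonsingular.*

*i) With $B=1$ and common slopes, at least $k-1$ of the $\kappa_j$ lie in $(0,1)$. Hence ML is inadmissible at every $\eta_0$.*

*ii) With $B=1$ and separate slopes, ML is inadmissible whenever $\Lambda(X\delta_g)/\Lambda'(X\delta_g)$ is not almost surely linear in $X$ for some $g$.*

*iii) With $B=X$ and either specification, $V^*(\psi)<V_{\rm ML}(\psi)$ whenever $V_{\rm ML}(\psi)<\|\psi\|^2$.*

For the logit, the ratio in part ii) is $1+e^{X\delta_g}$.

### 6.2 Average and quantile treatment effects

With $B=1$, a single set of weights from (5) is at least as good as ML for the ATE, for unconditional QTEs at every quantile, and for quantile regression coefficients.

More is available if only the doubly robust ATE is wanted. Let $\mu$ be an inverse canonical link, so that $h_g=-X'\{Y(g)-\mu(X\theta_g)\}$ and $t=\mu(X\theta_1)-\mu(X\theta_0)$. Because $X$ includes an intercept, $J_g$ is a row of $H_g$ up to sign. Hence $u_g=\pm\{Y(g)-\mu(X\theta_g^0)\}$ and $\mathbb E(X'u_g)=0$, so one may take $B=X$.

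The resulting estimator is doubly robust by Theorems 2 and 3. By Theorem 4 iii), it strictly improves on ML weights whenever ML weights improve on the true ones.

### 6.3 An exact example

Let $X=(1,X_1)$, where $X_1$ has mean zero and variance one. Let $X_1$, $W$ and $S$ be independent, with $\mathbb P(W=1)=1/2$ and $\mathbb P(S=1)=r$. Suppose
$$Y(g)=g\Delta+\rho X_1+\sqrt{1-\rho^2}\,U,$$
where $U$ is an independent error with mean zero and variance one. Take $B=1$, logits with common slopes, and the difference in weighted means. Then
$$\psi=\frac4r\,S\Big(W-\frac12\Big)\Big(\rho X_1+\sqrt{1-\rho^2}\,U\Big).$$

The only component of $s$ correlated with $\psi$ is $X_1(W-\frac12)$. It has variance $1/4$, has covariance $\rho$ with $\psi$, and is uncorrelated with the other components. Its projection on $\mathcal L$ is $SX_1(W-\frac12)$, so the best first step removes the whole $X_1$ term from $\psi$.

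| First step | Asymptotic variance | At $r=0.38$, $\rho^2=1/2$ |
|---|---|---|
| True weights | $4/r$ | 10.53 |
| Maximum likelihood | $4/r-4\rho^2$ | 8.53 |
| Best safe | $4/r-4\rho^2/r$ | 5.26 |

The value $0.38$ is the response rate in the simulations of Negi (2020). ML collects only the fraction $r$ of the available reduction. The ratio $V_{\rm ML}/V^*=(1-r\rho^2)/(1-\rho^2)$ is unbounded as $\rho^2\to1$. Separate slopes would also remove the loss in this example, but Theorem 4 ii) shows that they are not a general cure.

## 7 Conclusion

Efficient estimation of the two probabilities is generally not the best first step for double weighting. Among first steps that are never worse than the true weights, one is best for every objective function, and (5) implements it.

The optimality is relative to a given family of weights. Enlarging the family or augmenting the estimator can give further gains, and Theorem 1 applies again to any enlarged family. All comparisons are first order with a fixed number of covariates. The finite sample choice of $\lambda$, and computation of the possibly nonconcave problem (5), remain to be studied.

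## Appendix: Proofs

Constants $C$ may change from line to line. They do not depend on $N$, $\lambda$ or a drifting $\eta_0$. "vdV" refers to van der Vaart (1998).

**Proof of Lemma 1.** Multiplying a bracket of functions of $(Y(g),X)$ by $D_g$ gives a bracket of no greater size, whatever the value of $\eta_0$. All bracketing bounds below therefore hold under drift.

The class $\{q_g(\theta)/\pi_g(\eta)\}$ is continuous in a compact parameter and has an integrable envelope. Its $L^1$ bracketing numbers are thus finite [vdV, Example 19.8], which gives
$$\sup_{\theta,\eta}\big|(\mathbb P_N-\mathbb E)\,\omega_g(\eta)q_g(\theta)\big|=o_p(1).\tag{A.1}$$
Also $|\mathbb E\omega_g(\eta)q_g(\theta)-\mathbb Eq_g(\theta)|\le C|\eta-\eta_0|$. Hence $\tilde\theta=\hat\theta_g(\tilde\eta)$ is consistent.

Since $1/\pi_g$ is bounded and Lipschitz in $\eta$, the class $\{h_g(\theta)/\pi_g(\eta)\}$ has a finite bracketing integral and a square-integrable envelope. The bracketing maximal inequality [vdV, Lemma 19.34] makes $\mathbb G_N\omega_g(\eta)h_g(\theta)$ stochastically equicontinuous. Together with $L^2$ continuity and Assumption 4 ii), this yields
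$$o_p(N^{-1/2})=\mathbb P_N\omega_gh_g+\Psi(\tilde\eta,\tilde\theta),\qquad \Psi(\eta,\theta)=\mathbb E\Big[\frac{\pi_g(\eta_0)}{\pi_g(\eta)}\,\mathbb E\{h_g(\theta)|X\}\Big].$$
On $D_g=1$ we have $s=\nabla\log\pi_g$. Assumption 4 iii) then gives
$$\Psi(\eta,\theta)=H_g(\theta-\theta_g^0)-\mathbb E(\omega_gh_gs')(\eta-\eta_0)+O(|\theta-\theta_g^0|^2+|\eta-\eta_0|^2).$$
It follows that $\tilde\theta-\theta_g^0=o_p(N^{-1/4})$, so the remainder is $o_p(N^{-1/2})$. Solve for $\tilde\theta-\theta_g^0$ and substitute into a second-order expansion of $\mathbb P_Nt$. Since $\mathbb E[(t-\Delta)s]=0$, the result is (1). ∎

**Proof of Lemma 2.** Every $\psi$ in the class has the form (2). Conversely, given (2), take $q_g=(u_g-\theta_g)^2/2$ on $[-1,1]$ and $t=f(X)+\theta_0+\theta_1$. This problem satisfies Assumption 4 and has the required $\psi$.

Any square-integrable function $\psi$ of $(X,S,SW,SY)$ can be written as $f+\sum_g\omega_gu_g$. Take $f$ to be its value on $S=0$, and take $u_g=\pi_g(\psi-f)$ on $D_g=1$. If $\nu(X,W,S)$ has conditional mean zero given $X$, Assumption 1 implies
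$$\mathbb E(\psi\nu)=\sum_g\mathbb E\big[u_g(Y(g),X)\,\nu(X,g,1)\big].\tag{A.2}$$
The block $z_g$ of $z$ equals $B'$ on $D_g=1$ and zero on $D_{1-g}=1$. Thus $\mathbb E(zz')$ is nonsingular and $\mathbb E(\psi z_g)=\mathbb E(B'u_g)$. When these covariances vanish, $\mathbb E\psi=\mathbb Ef$, because $B$ includes the constant. This proves the description of $\mathcal L$ and shows that $\mathcal L$ is closed.

That description gives $s^\circ\in\mathcal L$. The scores $s$ and $\bar s$ agree on $S=1$, so $s-\bar s$ is orthogonal to $\mathcal L$ by (A.2). So is $z$. Hence $s-s^\circ$ is orthogonal to $\mathcal L$. ∎

**Proof of Theorem 1.** Let $\mathcal S$ be the span of the components of $s^\circ$, and let $\mathcal N$ be its orthogonal complement in $\mathcal L$. Write $\psi=x+n$ with $x\in\mathcal S$ and $n\in\mathcal N$. Then $c=c(x)=\mathbb E(xs)$, and $x\mapsto c(x)$ is a bijection from $\mathcal S$ to $\mathcal C$ with inverse $x=c'\mathcal I_\circ^+s^\circ$. In particular, $V^*(\psi)=\|n\|^2$.

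By (1), the normalized error is $U_N(x)+\mathbb G_Nn+o_p(1)$, where
$$U_N(x)=\mathbb G_Nx-\sqrt N\,c(x)'(\tilde\eta-\eta_0).$$

*Step 1: linear first steps.* For a linear map $A:\mathcal S\to\mathcal N$, say that a first step has *type $A$* if $U_N(x)=-\mathbb G_NAx+o_p(1)$ for all $x$. Its risk is then $\|n-Ax\|^2$. Zero risk means that the normalized error tends to zero in probability. Therefore
$$\tilde\eta\text{ has type }A\iff V(x+Ax;\tilde\eta)=0\ \text{ for all }x\in\mathcal S.\tag{A.3}$$
An element of $\mathcal L$ has covariance $c(x)$ with $s$ exactly when it differs from $x$ by an element of $\mathcal N$. So (4) says that $\tilde\eta$ has some type, through the relation $c(x)'\phi=x+Ax$. Every type occurs: choose $\phi$ to satisfy this relation and project $\eta_0+\mathbb P_N\phi$ on $\mathcal E$.

*Step 2: every first step is matched or beaten by a linear one.* I claim that for any first step there is an $A$ with
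$$V(x+n;\tilde\eta)\ge\|n-Ax\|^2\quad\text{for all }x\in\mathcal S,\ n\in\mathcal N.\tag{A.4}$$
By Minkowski's inequality, $\sqrt V$ is a seminorm on $\mathcal L$, possibly infinite, and it is finite on $\mathcal N$. Thus $\mathcal S_0=\{x\in\mathcal S:V(x;\tilde\eta)<\infty\}$ is a subspace, and the left side of (A.4) is infinite for $x\notin\mathcal S_0$. For $x\in\mathcal S_0$, Markov's inequality shows that $U_N(x)$ is tight.

Take a basis $(x_i)$ of $\mathcal S_0$ and a countable orthonormal basis $(n_j)$ of $\mathcal N$. By Prohorov's theorem, the variables $U_N(x_i)$ and $\mathbb G_Nn_j$ converge jointly in law along a subsequence. Since $\mathbb E(\mathbb G_Nn)^2=\|n\|^2$ for every $N$, the convergence extends to
$$(U_N(x),\mathbb G_Nn)\overset d\to(U(x),Z(n)),\qquad x\in\mathcal S_0,\ n\in\mathcal N,$$
where $U$ is linear and $Z$ is a linear isometry into $L^2$. Monotone convergence in $L$ gives
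$$\mathbb E\{U(x)+Z(n)\}^2\le V(x+n;\tilde\eta).$$
In particular, $U(x)\in L^2$. Define $Ax$ by letting $-Z(Ax)$ be the projection of $U(x)$ on the closed subspace $Z(\mathcal N)$. The left side of the last display is then at least $\|n-Ax\|^2$. Extending $A$ linearly to $\mathcal S$ proves (A.4).

*Step 3: admissibility.* If $\tilde\eta$ is admissible, (A.4) must be an equality, since otherwise a first step of type $A$ dominates it. Then (A.3) shows that $\tilde\eta$ has type $A$. Conversely, a first step that is at least as good as one of type $A$ has type $A$ by (A.3), and so has the same risk. This proves i).

*Step 4: safety.* If $\tilde\eta$ is safe, any $A$ satisfying (A.4) obeys $\|n-Ax\|^2\le\|x\|^2+\|n\|^2$. Taking $n=-aAx$ gives
$$(2a+1)\|Ax\|^2\le\|x\|^2\quad\text{for all }a>0.$$
Hence $A=0$, and (A.4) becomes ii).

A safe and admissible first step has some type by i), and the type is $0$ by the argument just given. Type $0$ has risk $V^*$, is safe and admissible, and corresponds to $\phi=\mathcal I_\circ^+s^\circ$. Finally, risk $V^*$ implies type $0$ by (A.3). This proves iii). ∎

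**Proof of Corollary 1.** The formula is $c'\mathcal I_\circ^+c-c'\mathcal I^{-1}c$ in the chosen coordinates. ML is safe, so by Theorem 1 iii) it is admissible exactly when this difference vanishes for all $c\in\mathcal C$. ∎

**Proof of Theorem 2.** Write $\xi=(\eta,\alpha)$, $\xi_0=(\eta_0,0)$ and $e=\xi-\xi_0$. Define
$$v=\ell^\circ(\xi)-\ell^\circ(\xi_0),\qquad w=\ell(\eta)-\ell(\eta_0),\qquad Q_\xi=(1-\lambda)v+\lambda w.$$
Let $m_1=(\bar s',z')'$ and $m_2=(s',0')'$, and put
$$m=(1-\lambda)m_1+\lambda m_2,\qquad M=(1-\lambda)\mathbb E(m_1m_1')+\lambda\mathbb E(m_2m_2').$$
Convexity gives $\mathbb E(mm')\preceq M$. Bounded derivatives give
$$|v|+|w|\le C|e|,\qquad |v-e'm_1|\le C|e|^2,\qquad |w-e'm_2|\le C|\eta-\eta_0|^2.\tag{A.5}$$

*Step 1: curvature.* We have $|\eta-\eta_0|\le C\|w\|$. Near $\eta_0$ this follows from (A.5) and nonsingular information. Elsewhere it follows from identification and compactness.

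On $D_g=1$, we have $v=\log\pi_g(\eta)-\log\pi_g(\eta_0)+B\alpha_g$. Since $\pi_g\ge\epsilon^2$, this implies $|\alpha|\le C(\|v\|+|\eta-\eta_0|)$. The same bound holds with $e'm_1$ in place of $v$, so the smallest eigenvalue of $M$ is at least $\lambda/C$.

Because $v$ is a bounded log-likelihood ratio, $-\mathbb Ev=\mathbb E[\exp(v)-1-v]$. Hence
$$-\mathbb Ev\ge\|v\|^2/C,\qquad -\mathbb Ev=\tfrac12\|v\|^2\{1+O(|e|)\},\tag{A.6}$$
and likewise for $w$. With $d^2=\|v\|^2+\lambda|e|^2$, these bounds give $-\mathbb EQ_\xi\ge d^2/C$ on all of $\mathcal E\times\mathcal T$.

*Step 2: rate.* The second derivatives of $\ell^\circ$ and $\ell$ are bounded and Lipschitz in $\xi$. Their empirical processes are therefore uniformly $O_p(1)$ [vdV, Example 19.7 and Corollary 19.35]. Taylor's formula gives, uniformly in $\xi$,
$$(\mathbb P_N-\mathbb E)Q_\xi=e'\mathbb P_Nm+O_p(N^{-1/2})|e|^2.\tag{A.7}$$
Put $Z_N=M^{-1/2}\mathbb G_Nm$, which is $O_p(1)$ because $\mathbb E(mm')\preceq M$. By (A.5), $|M^{1/2}e|\le C(d+|e|^2)$. At the maximizer, $\mathbb P_NQ_\xi\ge0$, and so
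$$d^2\le O_p(N^{-1/2})(d+|e|^2)\le O_p(N^{-1/2})\,d+O_p(N^{-1/2}\lambda^{-1})\,d^2.$$
The last coefficient is $o_p(1)$, so $d=O_p(N^{-1/2})$. The estimation error $\hat e$ therefore satisfies
$$|\hat e|^2=O_p\{(N\lambda)^{-1}\}=o_p(N^{-1/2}),\qquad \hat y\equiv\sqrt NM^{1/2}\hat e=O_p(1).$$

*Step 3: linearization.* Let $y=\sqrt NM^{1/2}e$ range over a bounded set. Then $|e|^2\le C/(N\lambda)=o(N^{-1/2})$, so $\xi$ is feasible for large $N$. By (A.5) and the triangle inequality,
$$\{(1-\lambda)\|v\|^2+\lambda\|w\|^2\}^{1/2}=N^{-1/2}|y|+o(N^{-1/2}).$$
Combining this with (A.6) and (A.7) gives, uniformly on the set,
$$N\,\mathbb P_NQ_\xi=y'Z_N-\tfrac12|y|^2+o_p(1).$$
Both $\hat y$ and $Z_N$ are tight. Comparing the criterion at these two points yields $\hat y=Z_N+o_p(1)$.

*Step 4: the second step.* By Lemma 2, $\tilde c\equiv(c',0')'=\mathbb E(\psi m)$. The Cauchy–Schwarz inequality then gives
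$$|M^{-1/2}\tilde c|\le\|\psi\|\le C.$$
This bound is what makes the poorly identified directions harmless. It implies
$$\sqrt N\,c'(\hat\eta_\lambda-\eta_0)=\tilde c'M^{-1/2}\hat y=\mathbb G_N(\tilde c'M^{-1}m)+o_p(1).$$
By the partitioned inverse formula, the $\eta$-block of $M^{-1}m$ is $\phi_\lambda$. Lemma 1 now gives the stated expansion.

The variable $c'\phi_\lambda$ has bounded variance and is bounded by $C\lambda^{-1/2}=o(\sqrt N)$. The variable $\psi$ is dominated by a fixed square-integrable function of $(Y(0),Y(1),X)$. Lindeberg's condition therefore holds. The normal approximation follows by passing to subsequences along which the variance converges.

*Step 5: the variance.* Use the diagonal coordinates. Put $s^\perp=s-s^\circ$ and $a_j=\kappa_j+\lambda(1-\kappa_j)$. With $n$ as in the proof of Theorem 1,
$$\psi-c'\phi_\lambda=n+\sum_{j:\kappa_j>0}\frac{\lambda c_j}{a_j}\Big(\frac{1-\kappa_j}{\kappa_j}s_j^\circ-s_j^\perp\Big).$$
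The variables $n$, $s_j^\circ$ and $s_j^\perp$ are mutually orthogonal, with variances $V^*$, $\kappa_j$ and $1-\kappa_j$. This proves (6). Since $\lambda/a_j<1$ for $\kappa_j>0$, the comparison with ML follows from Corollary 1. For fixed $\eta_0$ and $\lambda\to0$, the sum vanishes in $L^2$. The risk is then $V^*$, and Theorem 1 iii) applies. ∎

**Proof of Corollary 2.** The vectors $M^{-1/2}m_1$ and $\sqrt\lambda M^{-1/2}m_2$ have bounded second moments and are bounded by $C\lambda^{-1/2}$. Sample averages of their products with themselves, with each other and with $\psi$ thus have variance $O\{(N\lambda)^{-1}\}$. Also $\mathbb P_N\psi^2=\|\psi\|^2+o_p(1)$ by domination.

Evaluating the two vectors at the estimate changes them by at most $C|\hat e|/\sqrt\lambda=o_p(1)$. Hence the estimated second moments of these vectors and $\psi$ are all within $o_p(1)$ of their population values. In particular, $M^{-1/2}\hat MM^{-1/2}$ tends to the identity. The estimator is a continuous function of these moments, with population counterpart $\|\psi-\tilde c'M^{-1}m\|^2=V_\lambda$. ∎

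**Proof of Theorem 3.** The convergence (A.1) does not use Assumption 3. The limiting objective $\mathbb E[\pi_g^\dagger q_g(\theta)/\pi_g(\eta)]$ is jointly continuous. By compactness, consistency follows if $\hat\eta_\lambda$ approaches in probability a compact set of values $\eta$, at each of which $\theta_g^0$ is the unique minimizer.

For i), use $\mathcal E$ itself. For $\theta\ne\theta_g^0$, the variable $\mathbb E[q_g(\theta)-q_g(\theta_g^0)|X]$ is nonnegative with positive mean. Its mean stays positive after multiplication by $\pi_g^\dagger/\pi_g(\eta)>0$.

For ii), the criterion in (5) converges uniformly to $\mathbb E\ell^\circ$. By the information inequality, the maximizers of this limit are the points with $e^{\alpha_g}\pi_g(\eta)=\pi_g^\dagger$ almost surely for both $g$. They form a compact set, which the estimator approaches. At each such point the limiting objective is $e^{\alpha_g}\mathbb Eq_g(\theta)$.

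For iii), the log-likelihood ratio of the perturbed sample is $\mathbb G_N\nu-\|\nu\|^2/2+o_p(1)$, and $\Delta$ is unchanged. By Le Cam's third lemma, an estimator with influence function $\varphi$ has asymptotic bias $\mathbb E(\varphi\nu)$.

Let $\mathcal H$ be the space of square-integrable functions of $(X,W,S)$ with conditional mean zero given $X$. Its bounded elements are dense. The supremum of the squared bias is therefore the squared norm of the projection of $\varphi$ on $\mathcal H$. The two influence functions are $\psi-c'\mathcal I^{-1}s$ and $\psi-c'\mathcal I_\circ^+s^\circ$. They have the same component orthogonal to $\mathcal H$, so the two suprema differ by $V_{\rm ML}-V^*$. ∎

**Proof of Theorem 4.** The number of $\kappa_j$ equal to one is the dimension of $\mathcal K_1=\{v:v's\in\mathcal L\}$. The number equal to zero is the dimension of $\mathcal K_0=\{v:v's\perp\mathcal L\}$.

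Write $v=(v_\gamma,v_0,v_1)$, $p=\Lambda(X\gamma)$ and $r_g=\Lambda(X\delta_g)$. A dot denotes the derivative in direction $v$. Thus $\dot p$ and $\dot r_g$ are positive multiples of $Xv_\gamma$ and $Xv_g$.

*The space $\mathcal K_1$.* Suppose $v's$ has the form (2). Comparing the cells $(W,S)=(g,1)$ and $(g,0)$ gives
$$u_g=\frac{\pi_g\,\dot r_g}{r_g(1-r_g)},$$
which is a positive function times $Xv_g$. If $Xv_g$ lies in the span of $B$, then $\mathbb E(u_gXv_g)=0$, and this forces $v_g=0$. If $v_0=v_1=0$, comparing the two cells with $S=0$ gives $\dot p/p=-\dot p/(1-p)$, so $v_\gamma=0$.

For $B=X$, this shows that $\mathcal K_1=\{0\}$. Every $\kappa_j$ is then below one, and iii) follows from Corollary 1.

For $B=1$, it shows that $v\in\mathcal K_1$ is determined by the slope coordinates of $v_0$ and $v_1$. Hence $\dim\mathcal K_1\le k-1$ with common slopes, and $\dim\mathcal K_1\le2k-2$ with separate slopes.

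*The space $\mathcal K_0$ when $B=1$.* By (A.2), $v\in\mathcal K_0$ requires each $\dot\pi_g/\pi_g$ to be constant:
$$\frac{\dot p}{p}+\frac{\dot r_1}{r_1}=b_1,\qquad -\frac{\dot p}{1-p}+\frac{\dot r_0}{r_0}=b_0.$$

With common slopes, suppose $b_0=b_1=0$ and $v_1=v_0$. Then $\dot r_0$ and $\dot r_1$ have the same sign. The two equations give them the signs of $\dot p$ and $-\dot p$, so all three vanish and $v=0$. Since $v_1-v_0$ has one free coordinate, $\dim\mathcal K_0\le3$. At least $(2k+1)-3-(k-1)=k-1$ of the $\kappa_j$ therefore lie in $(0,1)$, which proves i).

With separate slopes, the linear map $v\mapsto(v_\gamma,b_0,b_1)\in\mathbb R^{k+2}$ is injective on $\mathcal K_0$. A point with $v_\gamma=0$ and $b_g=1$ would require $Xv_g=\Lambda(X\delta_g)/\Lambda'(X\delta_g)$, which is excluded for some $g$. The map is thus not onto, and $\dim\mathcal K_0\le k+1$. The two dimensions sum to at most $3k-1<K$, which proves ii). ∎
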